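\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{mainresult}{Main Result}

\title[The Critical Noise Level for a Schr\"odinger Bridge]{The Critical Noise Level for Recovering a Schr\"odinger Bridge by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noise two distributions by the Ornstein--Uhlenbeck process for a time $t$, couple the noisy samples, and denoise each of them. We ask how close the result can be to the static Schr\"odinger bridge at a large temperature $T$. For compactly supported densities the answer changes abruptly at $t=T/2$. After the midpoint, the least symmetric relative entropy has order $e^{-T}$. Before the midpoint it is $\exp(-\Theta(Te^{T-t}))$. In a window of width $e^{-T/2}$ it passes through a staircase of rates $e^{-2nT}$, whose steps are determined by a truncated form of Cram\'er's decomposition problem. The error never vanishes for such densities, while for finitely supported marginals it vanishes up to a time $T/2+O(e^{-T/2})$. We also find the leading error constant for the optimal transport coupling used by Mulcahy.
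\end{abstract}
\maketitle

\section{Introduction}
A diffusion model for a distribution $\mu$ on $\R^d$ learns to reverse the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:OU}\tag{OU}
dX_t=-\tfrac12X_t\,dt+dB_t,\qquad X_0\sim\mu .
\end{equation}
Given a noisy point, an ideal model samples from the conditional law of $X_0$ given $X_t$. Two such models, for $\mu$ and for $\nu$, produce a coupling of $\mu$ and $\nu$ once their noisy inputs are coupled.

Mulcahy \cite{Mul} related this procedure to the Schr\"odinger bridge $P^T$. This is the path measure on $[0,T]$ with endpoint marginals $\mu,\nu$ that is closest in relative entropy $H$ to the stationary \eqref{eq:OU} process. The approximation $Q^T$ of \cite{Mul} is built by noising for time $T/2$, applying the Brenier map between the two noisy laws, and denoising. Write
\[
J(P,Q):=H(P|Q)+H(Q|P).
\]
For bounded, compactly supported densities, \cite[Theorem 2]{Mul} gives $J(Q^T,P^T)=O(e^{-T/2})$. The same bound follows for the endpoint laws $q^T$ and $\pi^T$. However, the independent coupling already has $J(\mu\otimes\nu,\pi^T)=O(e^{-T})$. The bound therefore leaves open how much of the dependence in $\pi^T$ can be carried through the noise.

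\textbf{The question.} Fix a noising time $t>0$ and let $\gamma$ be any coupling of the two laws at time $t$. We call $\gamma$ a \textbf{latent coupling}. Draw a pair from $\gamma$ and denoise its two components independently, the first towards $\mu$ and the second towards $\nu$. Let $q_\gamma$ be the law of the output, and set
\begin{equation}\label{eq:E}
\cE(t,T):=\min_\gamma J(q_\gamma,\pi^T).
\end{equation}
The choice of $t=T/2$ and the Brenier coupling gives $q_\gamma=q^T$. With no noise one could take $\gamma=\pi^T$, and with infinite noise only $\mu\otimes\nu$ remains. How much noise can be added before the bridge is lost, and is optimal transport the right latent coupling?

\begin{mainresult}[Informal statement of Theorems \ref{thm:brenier}--\ref{thm:exact}]
Let $\mu,\nu$ have compactly supported densities, with covariance matrices $\Sigma_\mu,\Sigma_\nu$. There are thresholds $-\infty=\tau_0<\tau_1\le\tau_2\le\cdots$, tending to infinity, such that for fixed $\delta>0$ and $T\to+\infty$,
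\[
\cE(t,T)=\begin{cases}
\exp\big(-\Theta(Te^{T-t})\big), & \delta\le t\le T/2-\delta,\\[2pt]
\Theta(e^{-2nT}), & t=T/2-(\tau-1)e^{-T/2}\text{ with }\tau\in(\tau_{n-1},\tau_n)\text{ fixed},\\[2pt]
\Theta(e^{-T}), & t\ge T/2+\delta .
\end{cases}
\]
The first threshold is $\tau_1=\frac12\lambda_{\max}(\Sigma_\mu+\Sigma_\nu)$. The Brenier coupling at $t=T/2$ satisfies
\[
\lim_{T\to+\infty}e^{2T}J(q^T,\pi^T)=\tfrac14\big\|\Sigma_\mu^{1/2}(\Sigma_\mu+\Sigma_\nu-2\Id)\Sigma_\nu^{1/2}\big\|_{F}^2 .
\]
Its rate is optimal if $\tau_1>1$ and is not optimal if $\tau_1<1$. Finally, $\cE(t,T)$ is never zero for these marginals. For nondegenerate finitely supported marginals, it is zero up to a time $T/2+O(e^{-T/2})$ and positive afterwards.
\end{mainresult}

\subsection{Latent Couplings and Gaussian Deconvolution}
The staircase has the following origin. Near the midpoint, the two noisy samples must be almost equal if the outputs are to be as correlated as they are under $\pi^T$. Let $W$ be their difference, suitably magnified. In the limit, the equation $q_\gamma=\pi^T$ requires
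\begin{equation}\label{eq:cramer}
W+Y-X\sim N(0,2\tau\Id),\qquad X\sim\mu,\ Y\sim\nu,\ W\text{ independent}.
\end{equation}
Cram\'er's theorem \cite{Cra} says that independent summands of a Gaussian variable are Gaussian, so \eqref{eq:cramer} has no solution. But the moments of $W$ of order $k$ affect the output only at order $e^{-kT/2}$. The error is thus decided by the first order at which the moment equations of \eqref{eq:cramer} cannot be solved. Much of the work lies in showing that the marginal constraints on $\gamma$ create no further obstruction.

Our latent couplings are built from the Schr\"odinger potentials. The results describe what two exact denoisers can represent, and they do not give a faster way to compute $\pi^T$. All constants may depend on $\mu,\nu$ and $d$, and we treat only the \eqref{eq:OU} reference.

\subsection{Related Works}
\textbf{Approximation of Schr\"odinger bridges.} The closest work is \cite{Mul}, from which we take the midpoint construction and the error $J$. Its Proposition 8 finds the endpoint bound $O(e^{-2T})$ for the univariate pair $N(0,1)$, $N(0,\eta^2)$ by explicit computation. Theorem \ref{thm:brenier} shows that this rate holds for all nondegenerate compactly supported marginals. Large time estimates for the entropic cost and the entropic interpolation are in \cite{CT,CCG}, and diffusion approximations at small temperature are in \cite{MP}. Biroli and M\'ezard \cite{BM} observe that the joint law of a sample and its own noised version is an entropic optimal plan. In our problem both marginals are prescribed data distributions.

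\textbf{Coupled denoisers.} Passing between distributions through a noisy state is the basis of SDEdit \cite{SDEdit} and, with deterministic dynamics, of dual diffusion implicit bridges \cite{DDIB}. Coupled initial noises are studied in \cite{JSW}. We write the denoiser in the coordinates of stochastic localization \cite{Eld}. Alberts, Xu and Ye \cite{AXY} couple two localization processes through a Brownian motion shared at all times. Here the two processes share no randomness once denoising begins.

\textbf{Moment matching.} Chen and Niles-Weed \cite{CNW} showed that the distance between two heavily smoothed measures is governed by their first unequal moments. Polyanskiy and Wu \cite{PW} showed that, in approximating the Gaussian Laplace transform on a disk, moment matching improves on truncation by a logarithmic factor in the exponent. They obtained the matching lower bound by complex analysis. We use both ideas.

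\subsection{Outline of Paper}
Section \ref{sec:prelim} fixes notation and defines the thresholds. Section \ref{sec:mid} treats the window around $T/2$, Section \ref{sec:away} the times away from it, and Section \ref{sec:exact} exact recovery. The main estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
The first assumption below is always in force. The second is imposed where stated.

\begin{assumption}\label{as:1}
The probability measures $\mu,\nu$ have compact support and invertible covariance matrices.
\end{assumption}
\begin{assumption}\label{as:2}
In addition, $\mu$ and $\nu$ are absolutely continuous.
\end{assumption}

Write $z=(x,y)$, and fix $R\ge1$ with $|z|\le R$ on the support of $\mu\otimes\nu$. The means are $m_\mu,m_\nu$, and $\bar x=x-m_\mu$, $\bar y=y-m_\nu$. The variables $X\sim\mu$, $Y\sim\nu$ and $N\sim N(0,\Id)$ are independent, and $\varphi_v$ is the density of $N(0,v\Id)$. For complex vectors, $u\cdot v$ is the bilinear product, $u^2=u\cdot u$, and $|u|$ is the Hermitian norm. We set $M_\lambda(u)=\int e^{u\cdot x}\lambda(dx)$.

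The norm of $L^2(\mu\otimes\nu)$ is $\|\cdot\|$. We write $|F|_r$ for the supremum of $|F|$ over the complex ball of radius $r$, and $[F]_k$ for the Taylor polynomial of degree $k$ at $0$. For holomorphic $F$, Cauchy's estimates on complex lines give
\begin{equation}\label{eq:taylor}
|F-[F]_k|_r\le2(r/r')^{k+1}|F|_{r'},\qquad r\le r'/2 .
\end{equation}
We use three parameters:
\begin{equation}\label{eq:param}
\beta:=\frac1{2\sinh(T/2)},\qquad s:=\frac1{e^t-1},\qquad \tau:=\frac{s-\beta}{\beta^2}.
\end{equation}
As $T\to+\infty$ we have $\beta\sim e^{-T/2}$, and $\tau\to\tau_\infty\in\R$ exactly when $t=T/2-(\tau_\infty-1+o(1))e^{-T/2}$.

\subsection{Schr\"odinger Bridge}
The \eqref{eq:OU} transition density at time $T$ is $e^{\beta x\cdot y}$ times a function of $x$ and a function of $y$. Hence $\pi^T$ minimizes $H(\pi|\mu\otimes\nu)-\beta\int x\cdot y\,d\pi$ over couplings of $\mu$ and $\nu$. This serves as the definition when the marginals have infinite entropy. The minimizer has density $p=e^{\beta x\cdot y-f(x)-g(y)}$ with respect to $\mu\otimes\nu$, with $f,g$ bounded \cite{Leo,Nutz}.

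Let $\hat\mu,\hat\nu$ be the probability measures proportional to $e^{-f}\mu$ and $e^{-g}\nu$. The marginal constraints say that, for a constant $\kappa>0$,
\begin{equation}\label{eq:p}
p(x,y)=\frac{\kappa\,e^{\beta x\cdot y}}{M_{\hat\nu}(\beta x)M_{\hat\mu}(\beta y)},\qquad
\hat\mu(dx)=\frac{\kappa\,\mu(dx)}{M_{\hat\nu}(\beta x)},\qquad
\hat\nu(dy)=\frac{\kappa\,\nu(dy)}{M_{\hat\mu}(\beta y)} .
\end{equation}
Any probability measure $\lambda$ on the ball of radius $R$ satisfies
\begin{equation}\label{eq:mgf}
|M_\lambda(u)-1|\le R|u|e^{R|\operatorname{Re}u|},
\end{equation}
which is at most $1/2$ for $|u|\le r_0:=1/(4R)$. So \eqref{eq:p} extends $p$ holomorphically to $|z|\le r_0/\beta$. It also shows that $\int p(x,y)\nu(dy)=1$ for every complex $x$ with $|x|\le r_0/\beta$, and likewise in the other variable. Moreover $\kappa$, $d\hat\mu/d\mu$ and $d\hat\nu/d\nu$ are $1+O(\beta)$. Expanding \eqref{eq:p} and normalizing gives, uniformly on the support,
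\begin{equation}\label{eq:first}
p=1+\beta\,\bar x\cdot\bar y+O(\beta^2).
\end{equation}

\subsection{Denoising}
Multiply both noisy samples by $se^{t/2}$ and call the results $\zeta=(\theta,\eta)$. Then $\theta$ has the law $\mu_s$ of $sX+\sqrt sN$. Its Lebesgue density is $A\varphi_s$, and the denoised point has density $h^\mu_\theta$ with respect to $\mu$, where
\[
A(\theta):=\int e^{\theta\cdot x-s|x|^2/2}\mu(dx),\qquad h^\mu_\theta(x):=\frac{e^{\theta\cdot x-sx^2/2}}{A(\theta)} .
\]
Define $\nu_s$, $B(\eta)$ and $h^\nu_\eta$ from $\nu$ in the same way. The posterior mean $m(\theta)=\nabla\log A(\theta)$ has uniformly bounded second derivatives, so
\begin{equation}\label{eq:postmean}
m(\theta)-m_\mu=\Sigma_\mu\theta+O(s+|\theta|^2).
\end{equation}
From now on a latent coupling is a coupling of $\mu_s$ and $\nu_s$. We identify $q_\gamma$ with its density with respect to $\mu\otimes\nu$, namely
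\[
q_\gamma(x,y)=\int h^\mu_\theta(x)h^\nu_\eta(y)\,\gamma(d\zeta).
\]
We use this formula for signed measures too. The proofs compare the two functions
\begin{align}
\Lambda_\gamma(z)&:=e^{sz^2/2}q_\gamma(z)=\int e^{z\cdot\zeta}\,\frac{\gamma(d\zeta)}{A(\theta)B(\eta)},\label{eq:Lg}\\
\Lambda(z)&:=e^{sz^2/2}p(z)=\kappa\,e^{\beta(x+y)^2/2}\,\frac{e^{\tau(\beta x)^2/2}}{M_{\hat\nu}(\beta x)}\,\frac{e^{\tau(\beta y)^2/2}}{M_{\hat\mu}(\beta y)} .\label{eq:L}
\end{align}

Suppose that $s$ and $\beta$ stay bounded. Then $A(\theta)$, $h^\mu_\theta(x)$ and their reciprocals are at most $Ce^{2R|\theta|}$ for real $|x|\le R$. The Gaussian tails of $\mu_s,\nu_s$ give, for every latent coupling,
\begin{equation}\label{eq:apriori}
\int e^{r|\zeta|}(AB)^{-j}\,d\gamma\le Ce^{Csr^2},\qquad r\ge0,\quad j=0,1,2 .
\end{equation}
With Jensen's inequality, these bounds show that $C^{-1}\le q_\gamma\le C$ on the support. The same is true of $p$. Therefore, uniformly in $\gamma$,
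\begin{equation}\label{eq:JL2}
J(q_\gamma,\pi^T)=\int(q_\gamma-p)\log\frac{q_\gamma}{p}\,d(\mu\otimes\nu)\asymp\|q_\gamma-p\|^2 .
\end{equation}
By \eqref{eq:apriori}, this quantity is weakly continuous in $\gamma$, so the minimum in \eqref{eq:E} is attained. Also, $\cE(t,T)$ is nondecreasing in $t$. Indeed, denoising both components from time $t$ to $t'<t$ gives a latent coupling at time $t'$ with the same output law.

\subsection{Truncated Moment Problems}
The \textbf{$k$-jet} of a function is its vector of derivatives of order at most $k$ at $0$. Thus the $k$-jet of $M_\lambda$ is the moment vector of $\lambda$. We regard a jet as a linear functional on polynomials of degree at most $k$. Let $\cM_k$ be the convex cone of moment vectors of finitely supported positive measures. Its dual cone is the set $\mathcal P^+_k$ of nonnegative polynomials of degree at most $k$. A convex set in finite dimensions has the same interior as its closure. Hence
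\begin{equation}\label{eq:interior}
\text{a jet lies in }\operatorname{int}\cM_k\text{ if and only if it is strictly positive on }\mathcal P_k^+\setminus\{0\}.
\end{equation}
This property is preserved by invertible linear changes of variables. It holds for the moments of any measure with full support. See \cite{Sch} for background.

\begin{definition}
For $\tau\in\R$ and a polynomial $P$ on $\R^d$, let
\[
D_\tau(u):=\frac{e^{\tau u^2}}{M_\nu(u)M_\mu(-u)},\qquad \ell_\tau(P):=\big(P(\partial)D_\tau\big)(0).
\]
Set $\tau_0:=-\infty$ and $\tau_n:=\inf\{\tau:\ell_\tau\ge0\text{ on }\mathcal P^+_{2n}\}$ for $n\ge1$.
\end{definition}

The number $\ell_\tau(P)$ is the value of $\E P(W)$ forced by \eqref{eq:cramer}. The threshold $\tau_n$ depends only on the moments of $Y-X$ up to order $2n$.

\begin{proposition}\label{prop:thresholds}
The thresholds $\tau_n$, $n\ge1$, are finite and nondecreasing, and they tend to $+\infty$. We have $\tau_1=\frac12\lambda_{\max}(\Sigma_\mu+\Sigma_\nu)$. If $n\ge0$ and $\tau>\tau_n$, then $\ell_\tau$ is strictly positive on $\mathcal P^+_{2n+1}\setminus\{0\}$.
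\end{proposition}

\section{Approximation at the Midpoint}\label{sec:mid}
We begin with the coupling of \cite{Mul}. Let $\|\cdot\|_F$ be the Frobenius norm.

\begin{theorem}\label{thm:brenier}
Let $t=T/2$, let $\gamma$ be the quadratic cost optimal coupling of $\mu_s$ and $\nu_s$, and let $q^T=q_\gamma$. Then
\[
\lim_{T\to+\infty}e^{2T}J(q^T,\pi^T)=\tfrac14\big\|\Sigma_\mu^{1/2}(\Sigma_\mu+\Sigma_\nu-2\Id)\Sigma_\nu^{1/2}\big\|_F^2 .
\]
\end{theorem}

Optimal transport makes the variable $W$ in \eqref{eq:cramer} asymptotically constant, whereas \eqref{eq:cramer} asks for the covariance $2\Id-\Sigma_\mu-\Sigma_\nu$ when $\tau=1$. If this matrix is positive definite, one gains by letting the two noisy samples differ more. The next theorem gives the size of the gain.

\begin{theorem}\label{thm:window}
Suppose that Assumption \ref{as:2} holds. Let $n\ge1$, and let $t=t(T)$ be such that $\tau\to\tau_\infty\in\R$.
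\begin{enumerate}
\item[(a)] If $\tau_\infty>\tau_{n-1}$, then $\limsup_{T\to+\infty}e^{2nT}\cE(t,T)<+\infty$.
\item[(b)] If $\tau_\infty<\tau_n$, then $\liminf_{T\to+\infty}e^{2nT}\cE(t,T)>0$.
\end{enumerate}
\end{theorem}

This determines the order of $\cE$ unless $\tau_\infty$ is one of the thresholds, where we do not determine it. The midpoint corresponds to $\tau_\infty=1$. If $\Sigma_\mu+\Sigma_\nu$ has an eigenvalue larger than $2$, then no latent coupling improves on the order $e^{-2T}$. If all its eigenvalues are smaller than $2$, then $\cE(T/2,T)=O(e^{-4T})$, while the limit in Theorem \ref{thm:brenier} is positive. Dilating both marginals by $a$ multiplies each $\tau_n$ by $a^2$, so arbitrarily large exponents occur at the midpoint.

\textbf{Uniform marginals.} Let $d=1$ and let $\mu=\nu$ be uniform on $[-3/2,3/2]$. The second, fourth and sixth derivatives of $\log D_1$ at $0$ are $1/2$, $27/20$ and $-81/14$. The odd moments of $\ell_1$ vanish, and
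\[
\ell_1(w^2)=\tfrac12,\qquad \ell_1(w^4)=\tfrac{21}{10},\qquad \ell_1(w^6)=\tfrac{87}{14}.
\]
Nonnegative univariate polynomials are sums of squares, so positivity is decided by Hankel matrices. Since $\frac{21}{10}>(\frac12)^2$ and $\frac12\cdot\frac{87}{14}<(\frac{21}{10})^2$, we have $\tau_2<1<\tau_3$. Therefore
\[
J(q^T,\pi^T)\sim\tfrac9{256}e^{-2T},\qquad \cE(T/2,T)\asymp e^{-6T}.
\]

\section{Approximation away from the Midpoint}\label{sec:away}

\begin{theorem}\label{thm:away}
Suppose that Assumption \ref{as:2} holds, and fix $\delta>0$. There are $c,C,T_0>0$ such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(a)] If $\delta\le t\le T/2-\delta$, then $\exp(-CTe^{T-t})\le\cE(t,T)\le\exp(-cTe^{T-t})$.
\item[(b)] If $t\ge T/2+\delta$, then $ce^{-T}\le\cE(t,T)\le Ce^{-T}$.
\end{enumerate}
\end{theorem}

A fixed time after the midpoint, the best latent coupling beats the independent one by at most a constant factor. A fixed time before it, the error is doubly exponentially small in $T$.

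In case (a), $\tau$ has order $e^{T-t}$. We construct a latent coupling that matches the Taylor coefficients of $\Lambda$ up to a degree proportional to $\tau$, apart from a negligible error. Each degree gains a factor of order $\beta$. The lower bound comes from a pole of $\Lambda$ at distance of order $1/\beta$ from the origin, which the entire function $\Lambda_\gamma$ cannot reproduce.

\section{Exact Recovery}\label{sec:exact}
If $\mu$ is finitely supported, let $j_\mu$ be the least integer such that every function on its support agrees with a polynomial of degree at most $j_\mu$.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:2}, $\cE(t,T)>0$ for all $t,T>0$.
\item[(b)] Let $\mu,\nu$ be finitely supported, and put $j=j_\mu+j_\nu$. If $\tau\to\tau_\infty>\tau_{\lfloor j/2\rfloor}$, then $\cE(t,T)=0$ for all large $T$. Moreover, there is $C$ such that for all large $T$,
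\[
\cE(t,T)=0\ \text{ if }t\le T/2-Ce^{-T/2},\qquad \cE(t,T)>0\ \text{ if }t\ge T/2+Ce^{-T/2}.
\]
\end{enumerate}
\end{theorem}

For example, suppose that each marginal is supported on the vertices of a simplex and that $\lambda_{\max}(\Sigma_\mu+\Sigma_\nu)<2$. Then $j=2$, and for large $T$ the bridge is recovered exactly at $t=T/2$.

\begin{proof}
(a) Given a latent coupling $\gamma$, consider the entire function
\begin{equation}\label{eq:F}
F(z):=\Lambda_\gamma(z)M_{\hat\nu}(\beta x)M_{\hat\mu}(\beta y)-\kappa\,e^{sz^2/2+\beta x\cdot y}.
\end{equation}
If $J(q_\gamma,\pi^T)=0$, then $F$ vanishes on a subset of $\R^{2d}$ of positive Lebesgue measure, so $F\equiv0$. It follows that $M_{\hat\nu}$ has no complex zero. Its restriction to the first coordinate axis is then a zero-free entire function of exponential type, hence of the form $w\mapsto e^{mw}$. So the first coordinate is constant under $\hat\nu$, and therefore under $\nu$. This contradicts Assumption \ref{as:1}.

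(b) Let $\mathcal V=L^2_0(\mu)\otimes L^2_0(\nu)$, where $L^2_0$ denotes the functions of mean zero. Represent bases of the two factors by polynomials of degrees at most $j_\mu$ and $j_\nu$. This identifies $\mathcal V$ with a finite dimensional space of polynomials of degree at most $j$ that satisfy \eqref{eq:centered} below.

The functions $q_\gamma-p$, restricted to the support, form a convex subset of $\mathcal V$. Suppose that this set omits $0$ along a sequence $T\to+\infty$. By separation, there are unit vectors $\phi_T\in\mathcal V$ such that $\langle q_\gamma-p,\phi_T\rangle\le0$ for every $\gamma$. Apply Proposition \ref{prop:construct} with $n=\lfloor j/2\rfloor+1$ and $\phi=\beta^{j+1/2}\phi_T$. Since $2n\ge j+1$, it gives a latent coupling with
\[
\langle q_\gamma-p,\phi_T\rangle=\beta^{j+1/2}+O(\beta^{j+1})>0 .
\]
This contradiction proves the first claim. Monotonicity in $t$ then gives $\cE=0$ for $t\le T/2-Ce^{-T/2}$. If $t\ge T/2+Ce^{-T/2}$ and $T$ is large, then $\beta-s\ge(C-2)\beta^2$. For large $C$, Proposition \ref{prop:late} gives $\cE>0$.
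\end{proof}

\section{Appendix}

\subsection{Preliminary Results}

\begin{proof}[Proof of Proposition \ref{prop:thresholds}]
Monotonicity is clear. As $\tau\to+\infty$, the function $D_\tau(u/\sqrt{2\tau})$ tends to $e^{u^2/2}$ near $0$. So $\tau_n<+\infty$ by \eqref{eq:interior}. A nonnegative quadratic polynomial is a sum of squares of affine functions. Hence $\ell_\tau\ge0$ on $\mathcal P^+_2$ if and only if $\nabla^2\log D_\tau(0)=2\tau\Id-\Sigma_\mu-\Sigma_\nu$ is positive semidefinite. This identifies $\tau_1$.

For the last claim, note that $\mathcal P^+_{2n+1}=\mathcal P^+_{2n}$, which settles the case $n=0$. For $n\ge1$, choose $\tau'<\tau$ with $\ell_{\tau'}\ge0$ on $\mathcal P^+_{2n}$. For nonzero $P\in\mathcal P^+_{2n}$ we have $\ell_\tau(P)=\ell_{\tau'}(\tilde P)$, where $\tilde P=P*\varphi_{2(\tau-\tau')}$. The value $\tilde P(w)$ is a Gaussian $L^1$ norm of $P(w+\cdot)$, whose top degree coefficients do not depend on $w$. By equivalence of norms, $\tilde P\ge c>0$. Hence $\ell_\tau(P)\ge c$.

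Finally, suppose that some $\tau$ exceeds every $\tau_n$. By Hamburger's theorem, a functional on univariate polynomials that is nonnegative on squares is given by a positive measure. So there is a real variable $W$, independent of $(X,Y)$, with $\E W^k=\ell_\tau(w_1^k)$ for all $k$. Then $W+Y_1-X_1$ has the moments of $N(0,2\tau)$, and hence has that law. Since $Y_1-X_1$ is bounded and nonconstant, this contradicts Cram\'er's theorem.
\end{proof}

\begin{proposition}\label{prop:poly}
Let $k\ge1$. The constants below do not depend on $k$.
\begin{enumerate}
\item[(a)] There are functions $e_\alpha$ supported in $[-1,1]^{2d}$, indexed by $|\alpha|\le k$, with $|e_\alpha|\le C^k$ and $\int\zeta^{\alpha'}e_\alpha(\zeta)\,d\zeta=\mathbf 1_{\alpha=\alpha'}$ for $|\alpha'|\le k$.
\item[(b)] Under Assumption \ref{as:2} there is $C_1\ge1$ such that $|P|_r\le(C_1r)^k\|P\|$ for all $r\ge1$ and all real polynomials $P$ on $\R^{2d}$ of degree at most $k$.
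\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $L_m(w)=\sum_il_{mi}w^i$ be the Legendre polynomials. Then $|L_m|\le1$ on $[-1,1]$, and the three-term recurrence gives $|l_{mi}|\le3^m$. The functions $\sum_{m\le k}(m+\frac12)l_{mi}L_m$, $0\le i\le k$, are dual to $1,w,\dots,w^k$ on $[-1,1]$. Take tensor products.

(b) The Brudnyi--Ganzburg inequality \cite{BG} states that $\sup_K|P|\le(4m|K|/|E|)^k\sup_E|P|$ for a convex body $K\subset\R^m$ and a subset $E$ of positive Lebesgue measure. Take $K=[-R,R]^{2d}$ and $E=K\cap\{|P|\le2\|P\|\}$. Then $(\mu\otimes\nu)(E)\ge3/4$, so $|E|\ge c$ by absolute continuity. Thus $\sup_K|P|\le C^k\|P\|$. By (a), the coefficients $\int Pe_\alpha$ of $P$ obey a bound of the same form, and the claim follows.
\end{proof}

\subsection{Proofs at the Midpoint}
In this subsection $T$ is large and $\tau\to\tau_\infty\in\R$, so $s\sim\beta$. Define
\[
\cS G(w):=\int G(w+z)\,e^{-s|z|^2/2}\,(\mu\otimes\nu)(dz),
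\]
and let $\cS_0$ be the same operator with $s=0$. By \eqref{eq:Lg}, $\cS\Lambda_\gamma=M_\gamma$. The target for $M_\gamma$ is therefore $\Xi:=\cS\Lambda$. Since $\int p(x+a,y)\nu(dy)=1$, and likewise in the other variable, this target has the correct marginals:
\begin{equation}\label{eq:Ximarg}
\Xi(a,0)=e^{sa^2/2}M_\mu(sa)=M_{\mu_s}(a),\qquad \Xi(0,b)=M_{\nu_s}(b).
\end{equation}
By \eqref{eq:L},
\begin{equation}\label{eq:Xi}
\Xi(a,b)=e^{\beta(a+b)^2/2}\,\Psi_T(\beta a,\beta b),
\end{equation}
where
\[
\Psi_T(u,v)=\kappa\int e^{(u+v)\cdot(x+y)}\,
\frac{e^{\tau[(u+\beta x)^2+(v+\beta y)^2]/2}}{M_{\hat\nu}(u+\beta x)M_{\hat\mu}(v+\beta y)}\,
e^{\beta|x+y|^2/2-s|z|^2/2}\,(\mu\otimes\nu)(dz).
\]
Uniformly on the complex ball of radius $r_0/2$,
\begin{equation}\label{eq:Psi}
\Psi_T(u,v)\longrightarrow\Psi(u,v):=e^{\tau_\infty(u^2+v^2)/2}\,\frac{M_\mu(u+v)M_\nu(u+v)}{M_\nu(u)M_\mu(v)} .
\end{equation}
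Note that $\Psi(u,-u)=D_{\tau_\infty}(u)$. Also, \eqref{eq:Lg}--\eqref{eq:apriori} give, for every latent coupling,
\begin{equation}\label{eq:Gbound}
|\Lambda_\gamma-\Lambda|_{\beta^{-1/2}}\le C .
\end{equation}

\begin{proposition}\label{prop:transfer}
For each $k\ge1$ there is $C$ such that, for every latent coupling $\gamma$ and every polynomial $\phi$ of degree at most $2k$,
\[
|q_\gamma-p-\phi|_R\le C\big(|M_\gamma-\Xi-\cS_0\phi|_1+\beta|\phi|_1+\beta^k\big).
\]
\end{proposition}
\begin{proof}
Let $G=\Lambda_\gamma-\Lambda$. By \eqref{eq:taylor} and \eqref{eq:Gbound}, $|G-[G]_{2k}|_{R+1}\le C\beta^k$. On polynomials of degree at most $2k$, the operator $\cS_0$ is the identity plus an operator that lowers the degree, and $\cS=\cS_0+O(\beta)$. So $\cS$ has a uniformly bounded inverse on this space. Consequently
\[
|[G]_{2k}-\phi|_R\le C|\cS([G]_{2k}-\phi)|_1\le C\big(|\cS G-\cS_0\phi|_1+\beta|\phi|_1+\beta^k\big).
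\]
Now use $\cS G=M_\gamma-\Xi$ and $q_\gamma-p=e^{-sz^2/2}G$.
\end{proof}

The next proposition is the main construction. It allows a small perturbation $\phi$ of the target, which is needed only for Theorem \ref{thm:exact}.

\begin{proposition}\label{prop:construct}
Let $\tau_\infty>\tau_{n-1}$ and $0\le j<2n$. Let $\phi$ be a real polynomial of degree at most $j$, depending on $T$, such that $|\phi|_1=o(\beta^j)$ and
\begin{equation}\label{eq:centered}
\int\phi(x,y')\,\nu(dy')=\int\phi(x',y)\,\mu(dx')=0\quad\text{for all }x,y\in\R^d .
\end{equation}
Then for all large $T$ there is a latent coupling with $|q_\gamma-p-\phi|_R\le C(\beta^{2n}+\beta|\phi|_1)$.
\end{proposition}
\begin{proof}
Put $k=2n$.

\emph{Step 1: the law of the difference.} By Proposition \ref{prop:thresholds} and \eqref{eq:interior}, the $(k-1)$-jet of $D_{\tau_\infty}$ lies in $\operatorname{int}\cM_{k-1}$. It stays in $\cM_{k-1}$ after subtracting a small multiple of the standard Gaussian moments. So there is a measure $\lambda$, equal to a finitely supported measure plus a positive multiple of $N(0,\Id)$, with $M_\lambda(u)-D_{\tau_\infty}(u)=O(|u|^k)$.

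Every monomial of $[M_\lambda-D_{\tau_\infty}]_{4k}$ has degree at least $k\ge2$. In each one, replace a single factor $u_i$ by $-v_i$. This gives a polynomial $\cR(u,v)$, with no terms of degree below $k$, such that
\[
\cR(u,0)=\cR(0,v)=0,\qquad (\Psi+\cR)(u,-u)=M_\lambda(u)+O(|u|^{4k+1}).
\]

\emph{Step 2: a joint law.} For $L>0$ let $F_\infty(u,v)=e^{L(u+v)^2/2}(\Psi+\cR)(u,v)$. Then
\[
F_\infty(u+w/\sqrt L,\,-u)=e^{w^2/2}\,(\Psi+\cR)(u+w/\sqrt L,\,-u).
\]
As $L\to+\infty$, the $4k$-jet of this function of $(u,w)$ tends to the moment vector of $\lambda\otimes N(0,\Id)$, a measure with full support. We can therefore fix $L>|\tau_\infty|$ such that the $4k$-jet of $F_\infty$ lies in $\operatorname{int}\cM_{4k}$, now in $2d$ variables. Set
\[
F_T(u,v):=e^{L(u+v)^2/2}\big(\Psi_T(u,v)+\cR(u,v)+\cS_0\phi(u/\beta,v/\beta)\big).
\]
By \eqref{eq:Psi} and the bound on $\phi$, the $4k$-jet of $F_T$ converges to that of $F_\infty$. For large $T$ it lies in a fixed simplex with vertices in $\cM_{4k}$. Also $F_T(0)=1$. Hence this jet is the moment vector of a random vector $(U,V)$ with values in a finite set that does not depend on $T$.

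Let $\beta'=\beta-L\beta^2$, and let $\xi\sim N(0,\beta'\Id)$ be independent of everything else. Let $\gamma'$ be the law of $(\xi+\beta U,\xi+\beta V)$. On the unit complex ball, \eqref{eq:Xi} gives
\begin{equation}\label{eq:gprime}
M_{\gamma'}(a,b)=e^{\beta'(a+b)^2/2}F_T(\beta a,\beta b)+O(\beta^{4k+1})
=\Xi(a,b)+\cS_0\phi(a,b)+O(\beta^k+\beta|\phi|_1).
\end{equation}

\emph{Step 3: exact marginals.} By \eqref{eq:centered}, $\cS_0\phi(a,0)=0$. Together with \eqref{eq:Ximarg} and \eqref{eq:Xi}, this gives
\[
F_T(u,0)=e^{(L+\tau)u^2/2}M_\mu(su/\beta).
\]
So $U$ has the same moments up to order $4k$ as $U^*=(s/\beta)X+\sqrt{L+\tau}\,N$. Observe that $\xi+\beta U^*\sim\mu_s$.

The Taylor expansion of $u\mapsto\varphi_{\beta'}(\cdot-\beta u)$ to order $4k$ has a remainder of $L^1$ norm at most $C(\beta|u|/\sqrt{\beta'})^{4k+1}$. Averaging over $U$ and over $U^*$, we see that the first marginal of $\gamma'$ is within $C\beta^{2k}$ of $\mu_s$ in total variation. The same holds for the second marginal and $\nu_s$.

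Glue a maximal coupling onto each coordinate of $\gamma'$. This produces a latent coupling $\gamma$ within $C\beta^{2k}$ of $\gamma'$ in total variation. The integral of $e^{2|\zeta|}$ is bounded under both measures, so Cauchy--Schwarz gives $|M_\gamma-M_{\gamma'}|_1\le C\beta^k$. The claim follows from \eqref{eq:gprime} and Proposition \ref{prop:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Part (a) follows from \eqref{eq:JL2} and Proposition \ref{prop:construct} with $\phi=0$, since $\beta^{4n}\sim e^{-2nT}$.

For (b), suppose that $\|q_\gamma-p\|=o(\beta^{2n})$ for some latent couplings along a sequence $T\to+\infty$. Let $G=\Lambda_\gamma-\Lambda$. By \eqref{eq:taylor} and \eqref{eq:Gbound}, $|G-[G]_{4n}|_R\le C\beta^{2n+1/2}$. Hence $\|[G]_{4n}\|=o(\beta^{2n})$. By Proposition \ref{prop:poly}(b), all coefficients of $[G]_{4n}$ are $o(\beta^{2n})$. The $2n$-jet of $u\mapsto G(u/\beta,-u/\beta)$ therefore tends to zero. Now
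\[
\Lambda_\gamma(u/\beta,-u/\beta)=\int e^{u\cdot(\theta-\eta)/\beta}\,\frac{d\gamma}{AB},\qquad
\Lambda(u/\beta,-u/\beta)=\frac{\kappa\,e^{\tau u^2}}{M_{\hat\nu}(u)M_{\hat\mu}(-u)}\longrightarrow D_{\tau_\infty}(u),
\]
with uniform convergence on a complex neighborhood of $0$. So for every $P\in\mathcal P^+_{2n}$,
\[
\ell_{\tau_\infty}(P)=\lim\int P\Big(\frac{\theta-\eta}\beta\Big)\frac{d\gamma}{AB}\ge0 .
\]
This gives $\tau_\infty\ge\tau_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brenier}]
Here $\tau_\infty=1$. Let $(\theta,\eta)\sim\gamma$, let $\bar\theta,\bar\eta$ be the centered variables, and put $\Delta=\bar\eta-\bar\theta$.

The $\chi^2$ divergence of the law of $\bar\theta$ from $\varphi_s$ is $\iint e^{s\bar x\cdot\bar x'}\mu(dx)\mu(dx')-1=O(s^2)$, and likewise for $\bar\eta$. Talagrand's inequality \cite{Tal} states that $\mathbb W_2^2(\lambda,\varphi_s)\le2sH(\lambda|\varphi_s)$ for every probability measure $\lambda$. Since $H\le\chi^2$ and $(\bar\theta,\bar\eta)$ is optimally coupled, the triangle inequality gives
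\begin{equation}\label{eq:Delta}
\E|\Delta|^2=O(\beta^3).
\end{equation}

Let $\Gamma=\E[\Delta\bar\theta^\top]$. Comparing the covariances of $\eta$ and $\theta$ gives $\Gamma+\Gamma^\top=s^2(\Sigma_\nu-\Sigma_\mu)+O(\beta^3)$. By Brenier's theorem \cite{Bre}, $\eta$ is the gradient of a convex function of $\theta$. So $\Delta=\nabla\psi(\theta)$ with $\psi$ locally Lipschitz. With $\varrho=A\varphi_s$, integration by parts shows that the matrix $\int\nabla\psi\,\nabla\varrho^\top$ is symmetric. A cutoff justifies this because $|\nabla\psi|(\varrho+|\nabla\varrho|)$ is integrable. Since
\[
s\nabla\log\varrho=-\bar\theta+s(m(\theta)-m_\mu),
\]
\eqref{eq:postmean} and \eqref{eq:Delta} imply $\Gamma-\Gamma^\top=O(\beta^{5/2})$. Thus $\Gamma=\frac12\beta^2(\Sigma_\nu-\Sigma_\mu)+o(\beta^2)$.

Next we expand $M_\gamma$ on the unit complex ball. By the Gaussian tails of the marginals, the event $|\zeta|>1$ contributes $O(e^{-c/\beta})$ to the expectations involved. Taylor's formula, $\E\Delta=0$ and \eqref{eq:Delta} give
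\[
\E e^{a\cdot\bar\theta+b\cdot\bar\eta}
=\E\big[e^{(a+b)\cdot\bar\theta}(1+b\cdot\Delta)\big]+O(\beta^3)
=\E e^{(a+b)\cdot\bar\theta}+b\cdot\Gamma(a+b)+O(\beta^{5/2}).
\]
Also $\log\E e^{w\cdot\bar\theta}=\frac12sw^2+\frac12s^2w\cdot\Sigma_\mu w+O(\beta^3)$. It follows that
\[
\log\frac{M_\gamma(a,b)}{M_\gamma(a,0)M_\gamma(0,b)}=s\,a\cdot b+\tfrac12\beta^2a\cdot(\Sigma_\mu+\Sigma_\nu)b+o(\beta^2).
\]
On the other hand, \eqref{eq:Xi} and \eqref{eq:Psi} give
\[
\log\frac{\Xi(a,b)}{\Xi(a,0)\Xi(0,b)}=\beta\,a\cdot b+\beta^2a\cdot(\Sigma_\mu+\Sigma_\nu)b+o(\beta^2).
\]
The denominators agree by \eqref{eq:Ximarg}, and all the transforms are $1+O(\beta)$. With $K=\Id-\frac12(\Sigma_\mu+\Sigma_\nu)$, we obtain $M_\gamma-\Xi=\beta^2a\cdot Kb+o(\beta^2)$.

Apply Proposition \ref{prop:transfer} with $k=3$ and $\phi=\beta^2\bar x\cdot K\bar y$, for which $\cS_0\phi=\beta^2a\cdot Kb$. Uniformly on the support,
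\[
q_\gamma-p=\beta^2\,\bar x\cdot K\bar y+o(\beta^2).
\]
Both densities tend to $1$ uniformly, so $J=(1+o(1))\|q_\gamma-p\|^2$. Finally, $\|\bar x\cdot K\bar y\|=\|\Sigma_\mu^{1/2}K\Sigma_\nu^{1/2}\|_F$.
\end{proof}

\subsection{Proofs away from the Midpoint}

\begin{proposition}\label{prop:late}
There are $c,C>0$ such that, for large $T$ and $s\le\beta$, every latent coupling satisfies $\|q_\gamma-p\|\ge c(\beta-s)-C\beta^2$.
\end{proposition}
\begin{proof}
Let $g_\mu(\theta)=\Sigma_\mu^{-1}(m(\theta)-m_\mu)$, and define $g_\nu(\eta)$ likewise. By \eqref{eq:postmean}, $\E|g_\mu-\theta|^2=O(s^2)$. Moreover $\E|\theta|^2\ge sd$, and
\[
\E[g_\mu\cdot\theta]=\E\big[\Sigma_\mu^{-1}(X-m_\mu)\cdot(sX+\sqrt sN)\big]=sd .
\]
Hence $\E|g_\mu|^2\le sd+O(s^2)$, and the same holds for $g_\nu$. Consider the test function $\Sigma_\mu^{-1}\bar x\cdot\Sigma_\nu^{-1}\bar y$. Its mean under $q_\gamma$ is $\int g_\mu\cdot g_\nu\,d\gamma\le sd+O(s^2)$. By \eqref{eq:first}, its mean under $\pi^T$ is $\beta d+O(\beta^2)$. Subtract and apply Cauchy--Schwarz.
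\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}(b)]
For large $T$ we have $s\le e^{-\delta/2}\beta$, so the lower bound follows from Proposition \ref{prop:late} and \eqref{eq:JL2}. The independent latent coupling has $q_\gamma=1$, and \eqref{eq:first} gives the upper bound.
\end{proof}

For the rest of the paper $\delta\le t\le T/2-\delta$ and $T$ is large. Then $s$ is bounded and $s\ge e^{\delta/2}\beta$. So, uniformly in $t$,
\begin{equation}\label{eq:regime}
\tau\asymp s/\beta^2\asymp e^{T-t},\qquad 1/\beta\le C\tau .
\end{equation}
We need an approximate deconvolution whose error has a sign. It comes from a truncated Neumann series, as in the classical Van Cittert iteration.

\begin{proposition}\label{prop:deconv}
There are $r,c_0>0$, depending only on $R$ and $d$, with the following property. For all large $\tau$ and every probability measure $\lambda$ on the ball of radius $R$, there is a bounded, compactly supported function $\rho\ge0$ such that
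\[
\rho*\lambda\le\varphi_\tau,\qquad \int\rho\ge1-e^{-c_0\tau},\qquad \rho(w)\ge\tfrac12\varphi_\tau(w)\ \text{ for }|w|\le r\tau/2 .
\]
\end{proposition}
\begin{proof}
Let $f_j=(\delta_0-\lambda)^{*j}*\varphi_\tau$. The identity $\varphi_\tau(w-x)=\varphi_\tau(w)\,\E e^{x\cdot(w/\tau+iN/\sqrt\tau)}$ gives
\[
f_j(w)=\varphi_\tau(w)\,\E\big[(1-M_\lambda(w/\tau+iN/\sqrt\tau))^j\big].
\]
Let $|w|\le r\tau$ and $1\le j\le n:=\lfloor r^2\tau\rfloor$. By \eqref{eq:mgf} and $(\E|N|^j)^{1/j}\le C_d\sqrt j$,
\[
|f_j(w)|\le\big(Re^{Rr}(1+C_d)r\big)^j\varphi_\tau(w)\le4^{-j}\varphi_\tau(w),
\]
provided $r$ is small. The function $\rho_0=\sum_{j=0}^{n-1}f_j$ is thus at least $\frac23\varphi_\tau$ on $|w|\le r\tau$. It satisfies $\rho_0*\lambda=\varphi_\tau-f_n$. Put
\[
\rho:=(1+4^{-n})^{-1}\rho_0\,\mathbf 1_{\{|w|\le r\tau-2R\}} .
\]
Then $\rho*\lambda$ vanishes outside $|w|\le r\tau-R$. On this ball it is at most $(\varphi_\tau-f_n)/(1+4^{-n})\le\varphi_\tau$. On $|w|\le r\tau-3R$ it equals $(\varphi_\tau-f_n)/(1+4^{-n})$. Therefore
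\[
\int\rho=\int\rho*\lambda\ge\frac{1-4^{-n}}{1+4^{-n}}\,\mathrm P\big(\sqrt\tau|N|\le r\tau-3R\big)\ge1-e^{-c_0\tau}.
\]
The pointwise lower bound follows from $\rho_0\ge\frac23\varphi_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}(a), upper bound]
\emph{Step 1: a partial coupling.} Let $\rho_1,\rho_2$ be given by Proposition \ref{prop:deconv} for $\hat\nu,\hat\mu$, respectively. Define
\[
\omega(\theta,\eta):=\kappa\beta^{-2d}\int\varphi_\beta(\xi)\,\rho_1\Big(\frac{\theta-\xi}\beta\Big)\rho_2\Big(\frac{\eta-\xi}\beta\Big)d\xi,\qquad \gamma_0:=AB\,\omega .
\]
For real $y$, the inequality $\rho_2*\hat\mu\le\varphi_\tau$ gives $M_{\rho_2}(\beta y)\le e^{(s-\beta)|y|^2/2}/M_{\hat\mu}(\beta y)$. Using this and \eqref{eq:p}, we find for any $f\ge0$ that
\begin{align*}
\int f(\theta)B(\eta)\,\omega\,d\zeta
&=\kappa\int e^{(\beta-s)|y|^2/2}M_{\rho_2}(\beta y)\iint f(\xi+\beta(u+y))\varphi_\beta(\xi)\rho_1(u)\,d\xi\,du\,\nu(dy)\\
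&\le\iint f(\xi+\beta w)\,\varphi_\beta(\xi)\,(\rho_1*\hat\nu)(w)\,d\xi\,dw\ \le\ \int f\varphi_s .
\end{align*}
So the first marginal of $\gamma_0$ is at most $A\varphi_s=\mu_s$. Likewise, the second is at most $\nu_s$. Let $\sigma_1,\sigma_2$ be the two deficits and $\sigma$ their common mass. Then $\gamma_1:=\gamma_0+\sigma^{-1}\sigma_1\otimes\sigma_2$ is a latent coupling, where the last term is omitted if $\sigma=0$. This completion is the one used in \cite{AWR}.

\emph{Step 2: accuracy on a large complex ball.} Let $0<\epsilon\le r_0$. The constants in this step do not depend on $\epsilon$. Apply Cauchy--Schwarz to the positive measure $\varphi_\tau-\rho_1*\hat\nu$, which has mass at most $e^{-c_0\tau}$ and is dominated by $\varphi_\tau$. For complex $|u|\le\epsilon$ this gives
\[
\big|M_{\rho_1}(u)-e^{\tau u^2/2}/M_{\hat\nu}(u)\big|\le2e^{(\epsilon^2-c_0/2)\tau},
\]
and similarly for $\rho_2$. We have $M_\omega(z)=\kappa e^{\beta(x+y)^2/2}M_{\rho_1}(\beta x)M_{\rho_2}(\beta y)$. By \eqref{eq:L} and \eqref{eq:regime},
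\[
|M_\omega-\Lambda|_{\epsilon/\beta}\le Ce^{(C\epsilon^2-c_0/2)\tau}.
\]
Once $\epsilon/\beta\ge R$, the same bound holds for $\sigma=\int(p-q_{\gamma_0})\,d(\mu\otimes\nu)$. By Cauchy--Schwarz, \eqref{eq:apriori} and \eqref{eq:regime},
\[
|\Lambda_{\gamma_1}-M_\omega|_{\epsilon/\beta}\le\sigma^{1/2}\Big(\int e^{2\epsilon|\zeta|/\beta}(AB)^{-2}d\gamma_1\Big)^{1/2}\le C\sigma^{1/2}e^{C\epsilon^2\tau}.
\]
Fix $\epsilon$ small. With $c_1=c_0/8$, the function $G:=\Lambda_{\gamma_1}-\Lambda$ then satisfies $|G|_{\epsilon/\beta}\le e^{-c_1\tau}$ for large $T$.

\emph{Step 3: removing the terms of low degree.} Let $k=\lfloor\epsilon'\tau\rfloor$ and $\cC=[-\beta k,\beta k]^d$, where $\epsilon'\in(0,1)$ will be chosen last. The constants below do not depend on $\epsilon'$. Write $G=\sum G_\alpha z^\alpha$. For $|\alpha|\le k$, Cauchy's estimates give $\alpha!\,|G_\alpha|\le e^{-c_1\tau}(C\beta k)^{|\alpha|}$. Using Proposition \ref{prop:poly}(a), define
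\[
\psi(\zeta):=(\beta k)^{-2d}\sum_{|\alpha|\le k}\frac{\alpha!\,G_\alpha}{(\beta k)^{|\alpha|}}\,e_\alpha\Big(\frac\zeta{\beta k}\Big),\qquad \chi:=AB\,\psi .
\]
These real functions are supported in $\cC^2$, and $[M_\psi]_k=[G]_k$. For $\theta,\eta\in\cC$ and $z$ in the support, $A$, $B$, $h^\mu_\theta(x)$ and $h^\nu_\eta(y)$ lie between $C^{-k}$ and $C^k$. Thus
\begin{equation}\label{eq:chi}
|\psi|+|\chi|\le(\beta k)^{-2d}C^ke^{-c_1\tau},
\end{equation}
and in particular $|M_\psi|_{\epsilon/\beta}\le C^k$. By \eqref{eq:taylor}, $|G-M_\psi|_R\le(C\beta)^k$. Hence, on the support,
\begin{equation}\label{eq:resid}
|q_{\gamma_1}-p-q_\chi|\le(C\beta)^k .
\end{equation}

Let $\chi_1,\chi_2$ be the marginals of $\chi$, and let $\upsilon$ be the uniform density on $\cC$. The function
\[
\chi':=\chi-\chi_1\otimes\upsilon-\upsilon\otimes\chi_2+\Big(\int\chi\Big)\,\upsilon\otimes\upsilon
\]
has zero marginals, and $\sup|\chi'|\le4\sup|\chi|$. Observe that
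\[
q_{\chi_1\otimes\upsilon}(x,y)=\int q_\chi(x,y')\,\nu(dy')\cdot\int h^\nu_\eta(y)\upsilon(\eta)\,d\eta .
\]
The function $q_{\gamma_1}-p$ integrates to zero in each variable. By \eqref{eq:resid}, the first factor is therefore at most $(C\beta)^k$ in absolute value. The second is at most $C^k$. The other two correction terms are bounded in the same way. So \eqref{eq:resid} holds with $\chi'$ in place of $\chi$, after increasing $C$.

\emph{Step 4: positivity.} It remains to check that $\gamma:=\gamma_1-\chi'$ is nonnegative. Let $\zeta\in\cC^2$, and restrict the integral defining $\omega$ to $\xi\in\cC$. This set has $\varphi_\beta$-measure at least $1/2$, because $k\sqrt\beta\to+\infty$ by \eqref{eq:regime}. For small $\epsilon'$, the arguments of $\rho_1$ and $\rho_2$ have norm at most $2\sqrt d\,k\le r\tau/2$. Proposition \ref{prop:deconv} now shows that the density of $\gamma_0$ on $\cC^2$ is at least $\beta^{-2d}\tau^{-d}C^{-k}$. By \eqref{eq:chi}, this exceeds $\sup|\chi'|$ when $\epsilon'$ is small and $T$ is large.

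Thus $\gamma$ is a latent coupling with $\|q_\gamma-p\|\le(C\beta)^k$. By \eqref{eq:JL2} and \eqref{eq:regime}, $\cE(t,T)\le\exp(-cTe^{T-t})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}(a), lower bound]
As in the proof of Theorem \ref{thm:exact}(a), $M_\nu$ has a zero on the first complex coordinate axis. Since $M_{\hat\nu}\to M_\nu$ locally uniformly, Hurwitz's theorem gives zeros $u_T$ of $M_{\hat\nu}$ with $|u_T|\le r_1$, for a constant $r_1\ge1$.

Let $\gamma$ be any latent coupling, let $F$ be as in \eqref{eq:F}, and put $z_T=(u_T/\beta,0)$. Set $r_2=2C_1r_1R$, with $C_1$ from Proposition \ref{prop:poly}(b). By \eqref{eq:apriori} and \eqref{eq:regime}, there is a constant $C_2$ such that
\[
|F(z_T)|=\kappa\,|e^{sz_T^2/2}|\ge e^{-C_2\tau},\qquad |F|_{r_2/\beta}\le e^{C_2\tau},\qquad \|F\|\le C_2\|q_\gamma-p\| .
\]
For any $k\ge1$, Proposition \ref{prop:poly}(b) and two applications of \eqref{eq:taylor} give
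\begin{align*}
e^{-C_2\tau}&\le(C_1r_1/\beta)^k\,\|[F]_k\|+(r_1/r_2)^ke^{C_2\tau}\\
&\le(C_1r_1/\beta)^k\Big(\|F\|+(R\beta/r_2)^ke^{C_2\tau}\Big)+(r_1/r_2)^ke^{C_2\tau}\\
&\le(C_1r_1/\beta)^k\|F\|+2^{1-k}e^{C_2\tau}.
\end{align*}
Take $k=\lceil C_3\tau\rceil$, with $C_3$ so large that the last term is at most $\frac12e^{-C_2\tau}$. Then
\[
\|F\|\ge\tfrac12e^{-C_2\tau}\Big(\frac{\beta}{C_1r_1}\Big)^k\ge e^{-CT\tau}.
\]
The lower bound follows from \eqref{eq:JL2} and \eqref{eq:regime}.
\end{proof}

\end{document}
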